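\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\boldsymbol\Delta}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Network-Monotone Decentralized Algorithm with Optimal Regret for Homogeneous Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether cooperating bandit agents can be protected from ever losing by an additional link or teammate. Anonymous agents face the same $M$ arms and exchange messages over an unknown directed graph, which may change arbitrarily with time. An algorithm is called monotone if enlarging the network never increases the expected regret of any agent, at any time, for any bounded reward distributions. A fully decentralized monotone algorithm is constructed. On every fixed directed graph, it gives agent $i$ regret $(C+o(1))\log T/N_i$, where $C$ is the Lai--Robbins constant and $N_i$ is the number of agents that can reach $i$. Its worst-case regret is $\tilde O(\sqrt{MT/N_i}+M)$, whatever the diameter. For Bernoulli rewards, no consistent monotone algorithm has a smaller constant for any agent on any fixed graph. One monotone algorithm is therefore asymptotically best for all agents and all fixed graphs at once. On strongly connected graphs, its total regret matches the centralized optimum.
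\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a decision maker repeatedly selects one of $M$ arms with unknown reward distributions and tries to earn nearly as much as the best arm would. Lai and Robbins \cite{LR} showed that a consistent policy must lose about $C\log T$ by time $T$, for an explicit constant $C$. The KL-UCB algorithm attains this constant for Bernoulli rewards \cite{KLUCB}.

Agents who face the same arms can share the cost of exploration by communicating \cite{landgren,martinez,wang}. Zhu, Mulle, Smith, Koppel and Liu \cite{zhu} set two goals for such cooperation. First, it should need no global information, such as the network size, a spectral gap, or assigned identities. Second, it should reward each participant: an agent should do better than it would alone, and better still with more neighbors. They stated regret bounds of order $\log T/|\mathcal N_i|$ for undirected graphs, where $\mathcal N_i$ is the neighbor set of agent $i$, and left a comparable gain on directed graphs open.

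An upper bound that improves with the network does not achieve the second goal, because the regret itself may move the other way. This happens for the algorithm of \cite{zhu}. Section~\ref{sec:example} shows that attaching one newcomer to a complete graph of $N$ agents can multiply the regret of every incumbent by $N/2$. The example also shows that the degree-dependent bound in Theorem~1 of \cite{zhu} fails on some irregular graphs. This leads to the following question:

{\em Is there a fully decentralized bandit algorithm under which no additional link or agent ever harms anyone, and what is the smallest regret that such an algorithm can have?}

This paper shows that such an algorithm exists. The comparison is exact, with no error term, and holds at every time on arbitrary time-varying directed graphs. On a fixed graph, the smallest possible asymptotic regret of agent $i$ is $C\log T/N_i$, where $N_i$ counts the agents that can reach $i$. The algorithm attains it.

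\textbf{Technical Challenges:}
Monotonicity compares the true regrets of two different executions. One extra message can change all later pulls of all agents. In a large network, its net effect is far too small to be detected by matching upper and lower bounds. The comparison must also hold for arbitrarily close means, where no amount of available data identifies the best arm.

One might make each decision from a prescribed number of samples, so that its distribution does not depend on how they were gathered. On a directed graph, however, the samples are chosen by agents who may never hear from the recipient. Moreover, an asymptotically optimal algorithm has almost no samples to spare. It must accept a probability close to $1/t$ of neglecting the best arm at time $t$, and $1/t$ is also the order of the regrets being compared. One such mistake may be inherited by many agents.

\textbf{Contributions:}
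There are three. (1) We construct a fully decentralized cooperative algorithm that is monotone over all time-varying directed networks (Theorem~\ref{thm:mono}). (2) We show that the same algorithm has asymptotic regret $C\log T/N_i$ on every fixed directed graph, together with a finite-time bound free of the diameter (Theorem~\ref{thm:regret} and Corollary~\ref{cor}). As $N_i\ge|\mathcal N_i|$, this gives the gain on directed graphs sought in \cite{zhu}, although by a different algorithm with longer messages. (3) We prove that $C/N_i$ is the best constant that a consistent monotone algorithm can offer to any individual agent (Theorem~\ref{thm:lower}).

\textbf{Related Work:}
Consensus-based cooperative algorithms appear in \cite{landgren,martinez,zhu}. The centralized constant for the total regret was attained through an elected leader in \cite{wang} and through gossip in \cite{newton}. Barnea, Lancewicki and Mansour \cite{barnea} obtained diameter-free individual bounds on fixed connected undirected graphs, including $O(\sqrt{MT\log T/N}+M\log T)$, and a lower bound of order $\sqrt{MT/N}+\sqrt M$. Our finite-time bound has more logarithmic factors than theirs, but covers directed and time-varying graphs. Directed graphs with restricted access to arms are studied in \cite{makridis}. We know of no earlier algorithm that gains from cooperation and is proved monotone in the network.

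More communication can harm myopic bandit agents \cite{zollman}, and more information can harm travelers in congestion games \cite{acemoglu}. Monotonicity in time, averaged over a prior, is studied for a single bandit agent in \cite{aridor}. The closest work in method is that of Bousquet et al.\ \cite{bousquet}, who make classifiers monotone in the size of an i.i.d.\ sample. We borrow two of their ideas: a deliberate degradation whose gradual removal pays for estimation errors, and the use of symmetry with Chebyshev's sum inequality. We also use successive elimination \cite{evendar}, the confidence test of \cite{KLUCB}, estimated exploration rates backed by a safety test \cite{optimism}, and random rounding of rewards \cite{agrawal}.

\section{Problem Formulation}

A \emph{network} $\G$ consists of a finite set of $N$ agents and a sequence $\G(1),\G(2),\ldots$ of directed graphs on that set. Each graph has a self-arc at every vertex. The sequence is fixed in advance, and no connectivity is assumed. Agent $h$ \emph{reaches} agent $i$ during $[s,t)$ if there are agents $h=h_s,\ldots,h_t=i$ such that $(h_r,h_{r+1})$ is an arc of $\G(r)$ for $s\le r<t$. Let $N_i$ be the number of agents, including $i$, that ever reach $i$. We write $\G\subseteq\G'$ if every agent of $\G$ belongs to $\G'$ and, for all $t$, every arc of $\G(t)$ belongs to $\G'(t)$.

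There are $M\ge2$ arms, indexed by $[M]$. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$, and all rewards are independent. For the analysis, assume $\mu_1\ge\cdots\ge\mu_M$ and put $\Delta_k=\mu_1-\mu_k$. As in \cite{zhu}, each agent samples every arm once at time $0$. At each time $t\ge1$, agent $i$ pulls an arm $a_i(t)$, broadcasts a message, and receives the unordered collection of messages of its in-neighbors in $\G(t)$. Its instantaneous and cumulative regrets are
\[
r_i^{\G}(t)=\E\,\Delta_{a_i(t)},\qquad R_i^{\G}(T)=\sum_{t=1}^T r_i^{\G}(t).
\]

An algorithm is \emph{fully decentralized} if all agents run the same rule, using only $M$, the time, their own rewards, the messages received, and private randomness. Message length is not restricted. The algorithm is \emph{monotone} if
\begin{equation}\label{eq:mono}
\G\subseteq\G'\quad\Longrightarrow\quad r_i^{\G'}(t)\le r_i^{\G}(t)
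\end{equation}
for all reward distributions, all agents $i$ of $\G$, and all $t\ge1$.

Let $d(x;y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ and
\[
C(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k;\mu_1)}.
\]
An algorithm that ignores all messages satisfies \eqref{eq:mono} with equality. The goal is to satisfy \eqref{eq:mono} while obtaining the full benefit of cooperation.

\section{Algorithm}\label{sec:alg}

We first introduce the quantities that each agent maintains.

\textbf{Epochs:}
Let $c_0$ be a sufficiently large absolute constant and $j_0=\lceil c_0\log^{10}(2M)\rceil$. For $j\ge j_0-1$, put $\tau_j=Mj_0^4\,4^{j-j_0+1}$. Epoch $j$ consists of the times in $[\tau_j,4\tau_j)$. For these $j$,
\begin{equation}\label{eq:sizes}
M\le\exp(j^{1/10}),\qquad M(j+1)^4\le\tau_j\le4^{j-1}.
\end{equation}

\textbf{Records and histories:}
Each agent draws a label uniformly from $[0,1]$, so labels are almost surely distinct. It replaces each reward $X$ by a bit that equals $1$ with probability $X$. For $j\ge j_0$, its \emph{$j$th packet} contains its label, its record of epoch $j-1$ (empty if $j=j_0$), and all its bits from before time $\tau_j/2$, with their times and arms. The $j$th packets are flooded during $[\tau_j/2,\tau_j)$. Those that agent $i$ receives, including its own, form its \emph{record} of epoch $j$.

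Consider the layered graph on the \emph{nodes} $(h,j)$, $j\ge j_0-1$, with an arc from $(h,j-1)$ to $(i,j)$ whenever $h$ reaches $i$ during $[\tau_j/2,\tau_j)$. The \emph{history} of $(i,j)$ is the union of all paths ending there. It is deterministic, and agent $i$ can reconstruct it from its record.

The remaining definitions concern one node $(i,j)$ with $j\ge j_0$. We suppress these indices and write $\tau=\tau_j$. Let $\cP_\lambda$ be the set of agents $h$ for which $(h,\lambda)$ lies in the history. Then $\cP_{j-1}\subseteq\cP_{j-2}\subseteq\cdots$. For $\lambda<j$, the record contains every bit drawn before time $2\tau_\lambda$ by an agent of $\cP_\lambda$. Define
\[
n=|\cP_{j-1}|,\qquad \bar n=|\cP_{j_0-1}|,\qquad
\nu_\lambda=\max\Big\{1,\frac{\min\{|\cP_\lambda|,\tau_\lambda\}}{\lambda^3}\Big\},\qquad
W=\max_{j_0-1\le\lambda<j}\tau_\lambda\nu_\lambda .
\]
Let $L\le j\bar n^2$ be the number of arcs in the history. The node is \emph{small} if $\bar n<j^6$, and \emph{large} otherwise.

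\textbf{Sample lists:}
The \emph{pilot list} of arm $k$ holds the first $s_*=\lceil j^{4/5}\rceil$ bits of that arm in the record that agent $i$ itself drew after time $0$. It may not be full. The \emph{main list} holds all other bits of arm $k$ in the record, except the agent's own time-$0$ bit, ordered by time and then by label.

\textbf{Candidate sets:}
Put
\[
\epsilon_\ell=4^{-\ell},\qquad s_\ell=j^2\,16^\ell,\qquad
b=2+\big\lceil\tfrac1{10}\log_4j\big\rceil,\qquad
m=\Big\lfloor\log_{16}\frac W{Mj^3}\Big\rfloor,\qquad \gamma=16\epsilon_b.
\]
The integers from $b$ to $m$ are the \emph{levels}. The number $\gamma$ is nonincreasing in $j$ and lies in $(j^{-1/10}/4,\,j^{-1/10}]$. From \eqref{eq:sizes} and $\tau_{j-1}\le W\le\tau_{j-1}^2$,
\begin{equation}\label{eq:levels}
b+2\le m\le j,\qquad 2s_m\le\tau^2,\qquad \epsilon_m\ge2/\tau .
\end{equation}
Arm $k$ is \emph{available at level $\ell$} if its main list has at least $2s_\ell$ entries. In that case, $\hat\mu_{k,\ell}$ is the mean of entries $s_\ell+1,\ldots,2s_\ell$. Arm $k$ is \emph{beaten at level $\ell$} if it and some arm $k'$ are both available at that level and $\hat\mu_{k',\ell}>\hat\mu_{k,\ell}+\epsilon_\ell$. The candidate set $S_\ell$ consists of the arms that are available at level $b$ and are beaten at none of the levels $b,\ldots,\ell$.

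Let $u(S)$ be the uniform probability vector on $S$, and put $u=u([M])$ and $u(\emptyset)=u$. Level $\ell$ has weight $w_\ell=\Pb(\max\{b,m-Z\}=\ell)$, where $Z$ is integer valued with $\Pb(Z\ge z)=16^{-z}$ for $z=0,1,\ldots$.

\textbf{Exploration rates:}
Let $\tilde\mu_k$ be the mean of the pilot list of arm $k$, and let $\tilde\mu_*=\max_k\tilde\mu_k$. Arm $k$ is \emph{flagged} if all pilot lists are full and $\tilde\mu_k\le\tilde\mu_*-3\gamma$. Let $y=\max_{k'}\hat\mu_{k',b}-\gamma/4$, where the maximum is over arms available at level $b$ and is $-\infty$ if there are none. Arm $k$ is \emph{certified} if, for some $1\le s\le j^2$, its main list has at least $s$ entries and
\begin{equation}\label{eq:cert}
x_s:=\frac{1+\text{sum of its first $s$ entries}}{s}<y,\qquad s\,d(x_s;y)\ge j\log4+\sqrt j .
\end{equation}
A large node sets $\phi_k=\gamma$ for all $k$. A small node sets
\begin{equation}\label{eq:phi}
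\phi_k=\begin{cases}\gamma+\dfrac{\log4}{n\,d(\tilde\mu_k+\gamma;\tilde\mu_*-\gamma)}&\text{if $k$ is flagged and certified},\\[2mm] j^3&\text{otherwise}.\end{cases}
\end{equation}
Pinsker's inequality $d(x;y)\ge2(x-y)^2$ gives $\gamma\le\phi_k\le j^3$. Put $q_k=\phi_k/(3\tau)$.

\textbf{Handicap:}
Let $Y_1,\ldots,Y_M$ be the agent's own time-$0$ bits and $\bar Y$ their mean. The probability vector $u^\dagger$ with entries $(1+\bar Y-Y_k)/M$ favors arms that did badly at time $0$. Put
\[
\theta=\frac1\tau+\one(S_{m-2}=[M]),\qquad I=m+\min\{L,\tau^5\},\qquad \eta=\frac1{jI}.
\]

\subsection{Decentralized Monotone Algorithm}

\textbf{Initialization:} Each agent draws its label and samples each arm once. It then pulls uniformly random arms at all times before $\tau_{j_0}$.

For each $j\ge j_0$, agent $i$ carries out three steps.
\begin{enumerate}
\item \textbf{Transmission:} At each time in $[\tau_j/2,\tau_j)$, it broadcasts all $j$th packets that it holds.
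\item \textbf{Updating:} Just before time $\tau_j$, it computes from its record the vector
\begin{equation}\label{eq:p}
p=\sum_{\ell=b}^m w_\ell\,u(S_\ell)+\sum_kq_k\big(u(\{k\})-u(S_m)\big)+\eta\theta\big(u^\dagger-u(S_m)\big).
\end{equation}
\item \textbf{Decision Making:} At each time of epoch $j$, it pulls an arm drawn independently from $p$.
\end{enumerate}
Since $w_m=15/16$ and $\sum_kq_k+\eta\theta\le1/4$, the vector $p$ is a probability vector, and
\begin{equation}\label{eq:plower}
p_k\ge q_k+\frac1{2M}\sum_{\ell:\,k\in S_\ell}w_\ell .
\end{equation}

\textbf{Key Design Ideas:}
Every estimate uses a prescribed number of samples. As long as the needed samples are present, the first two terms of \eqref{eq:p} depend on the network only through a few counts, and larger counts give smaller regret. The first term pools samples to separate close arms. The second divides the Lai--Robbins exploration among $n$ agents.

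Samples are occasionally missing, and the resulting error depends on the network in an uncontrolled way. The handicap pays for this error, because it shrinks when the history gains an arc. A small history has few arcs, so each new arc removes enough handicap to cover the errors of an asymptotically optimal learner. In a large history, a new arc removes very little. But a large history also contains many independent samples, which make the errors smaller still. Private pilot lists supply the independence needed here: they prevent one unlucky sample path from misleading many agents together.

\subsection{Results}

\begin{theorem}\label{thm:mono}
The algorithm is monotone. That is, for all networks $\G\subseteq\G'$, all reward distributions on $[0,1]$, every agent $i$ of $\G$, and every $t\ge1$, we have $r_i^{\G'}(t)\le r_i^{\G}(t)$.
\end{theorem}

\begin{remark}
No agent or coalition can gain by excluding agents, or by dropping messages on a schedule fixed in advance. If links fail independently at random, a coupling shows that making any link more reliable weakly benefits everyone. These statements concern the network only. They do not cover agents who change their rule for pulling arms. \hfill$\Box$
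\end{remark}

For $t\ge2$, let $N_i(t)$ be the minimum, over integers $s\in(t/8,t/2]$, of the number of agents that reach $i$ during $[s,2s)$. Put $N_i(1)=1$. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(Mt)$, or of $\log(MT)$. It hides nothing that depends on the network or the means.

\begin{theorem}\label{thm:regret}
For every network, all reward distributions on $[0,1]$, and every agent $i$,
\[
\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\frac{C(\mu)}{\liminf_{t\to\infty}N_i(t)},
\qquad
r_i(t)=\tilde O\bigg(\sqrt{\frac M{tN_i(t)}}+\frac Mt\bigg).
\]
\end{theorem}

\begin{corollary}\label{cor}
On every fixed directed graph,
\[
\lim_{T\to\infty}\frac{R_i(T)}{\log T}=\frac{C(\mu)}{N_i},\qquad R_i(T)=\tilde O\big(\sqrt{MT/N_i}+M\big).
\]
If instead the union of any $B$ consecutive graphs is strongly connected, then the limit is $C(\mu)/N$ and $R_i(T)=\tilde O(\sqrt{MT/N}+\sqrt{MB}+M)$.
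\end{corollary}

\textbf{Lower Bound:}
Without monotonicity, an individual agent need not pay logarithmic regret, since it can rely on the exploration of others \cite{jung}. Monotonicity rules this out. Call an algorithm \emph{consistent} if an isolated agent running it has regret $o(T^\alpha)$, for every $\alpha>0$, on all Bernoulli arms with means in $(0,1)$.

\begin{theorem}\label{thm:lower}
For every consistent, monotone, fully decentralized algorithm, every network, every agent $i$, and all Bernoulli arms with means in $(0,1)$,
\[
\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac{C(\mu)}{N_i}.
\]
\end{theorem}

\begin{remark}
On fixed graphs, the optimal constant of an agent is thus determined by how many agents can reach it, regardless of its degree. On a strongly connected graph the constants sum to $C(\mu)$, so monotonicity and ignorance of the network together cost nothing to first order. On a directed path, monotonicity forces a total of $(1+\frac12+\cdots+\frac1N)\,C(\mu)$. \hfill$\Box$
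\end{remark}

\textbf{Proof Sketch of Theorem~\ref{thm:mono}:}
Lemmas~\ref{le:ready}--\ref{le:rates} show that an agent almost always has the samples it needs. Lemma~\ref{le:sandwich} leads to a reference value $\rho$ for its regret. By Lemma~\ref{le:gain}, $\rho$ falls by a definite amount whenever a larger history increases $I$. By Lemma~\ref{le:error}, the true regret is closer to $\rho$ than half that amount, even for nearly equal means. When $I$ does not change, the two regrets are equal.

\section{Analysis}

Throughout, $c$ denotes a positive absolute constant that is independent of $c_0$ and may change between occurrences. Comparisons between explicit functions of $j$ use \eqref{eq:sizes} and hold once $c_0$ is large. All estimates are uniform in the network and in $\mu\in[0,1]^M$, and they hold conditionally on the labels.

Write $\gap=(\Delta_1,\ldots,\Delta_M)$ and $\Delta=\Delta_M$. Let $\bar\Delta$ and $v$ be the mean and variance of $\Delta_k$ for a uniformly random $k$. Then
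\begin{equation}\label{eq:v}
\E\langle u^\dagger,\gap\rangle=\bar\Delta+v,\qquad \frac{\Delta^2}{2M}\le v\le\Delta .
\end{equation}
Let $\cK_\ell=\{k:\Delta_k\le\epsilon_\ell/2\}$, and let $A_\ell$ be the mean of $\Delta_k$ over $\cK_\ell$. Thus $A_{\ell+1}\le A_\ell\le\bar\Delta$ and $\cK_{b-1}=\{k:\Delta_k\le\gamma/8\}$.

\subsection*{Preliminary results:}

\begin{lemma}\label{le:conc}
(a) If $\bar x$ is the mean of $s$ independent Bernoulli$(\mu)$ variables and $z>0$, then
\[
\Pb(|\bar x-\mu|\ge z)\le2e^{-2sz^2},\qquad \Pb\big(\bar x<\mu,\ s\,d(\bar x;\mu)\ge z\big)\le e^{-z}.
\]
(b) Let $\xi_r$ be finitely many indicators adapted to a filtration $(\mathcal F_r)$, and let $\alpha_r\in[0,1]$ be constants with sum $\Sigma$. For $z>0$, the probability that $\Pb(\xi_r=1\mid\mathcal F_{r-1})\ge\alpha_r$ for all $r$ and yet $\sum_r\xi_r\le\Sigma-z$ is at most $e^{-z^2/(2\Sigma)}$.
\end{lemma}

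Part (a) is the Chernoff--Hoeffding bound \cite{hoeffding}. For (b), generate each $\xi_r$ by comparing a fresh uniform variable with its conditional probability. On the stated event, the $\xi_r$ dominate independent Bernoulli$(\alpha_r)$ variables, to which the usual lower-tail bound applies.

Regard all bits as read from a table with an independent Bernoulli$(\mu_k)$ entry for each agent, arm $k$, and time. To handle nearly equal means, we also consider \emph{perturbed} executions, in which one specified entry is overwritten by a fixed value. Extend every pilot and main list to an infinite sequence with fresh Bernoulli$(\mu_k)$ bits. Then $\hat\mu_{k,\ell}$ and $\tilde\mu_k$ (the mean of the first $s_*$ pilot entries) are always defined. The \emph{clean} version of an extended list has the overwritten entry, if it occurs, restored to its original value.

\begin{lemma}\label{le:iid}
In a perturbed or unperturbed execution, the $2M$ clean lists of a node are independent i.i.d.\ Bernoulli sequences with the means of their arms. They are independent of the agent's own original time-$0$ bits. The clean pilot lists of different agents in the same epoch are also independent.
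\end{lemma}

\textbf{Proof of Lemma~\ref{le:iid}:}
Reveal the original values of the entries that are read, in order of time, label, and arm. In each of the two families of lists, an entry joins at most one list. That list is determined by earlier entries and by the randomness used to choose arms, and the entry is independent of both. The joint law is therefore unchanged if each list is given its own infinite i.i.d.\ supply in advance and always takes the next unused value. \done

A node is \emph{accurate} if the clean version of $\hat\mu_{k,\ell}$ is within $\epsilon_\ell/5$ of $\mu_k$ for every arm and level. Its \emph{pilot is accurate} if the clean version of every $\tilde\mu_k$ is within $\gamma/3$ of $\mu_k$. By Lemmas~\ref{le:conc} and \ref{le:iid},
\begin{equation}\label{eq:acc}
\Pb(\text{node not accurate})\le e^{-cj^2},\qquad \Pb(\text{pilot not accurate})\le e^{-cj^{3/5}}.
\end{equation}
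Even with a perturbation, these two properties imply $|\hat\mu_{k,\ell}-\mu_k|\le\epsilon_\ell/4$ and $|\tilde\mu_k-\mu_k|\le\gamma/2$, respectively. In particular, an accurate pilot flags only arms with $\Delta_k\ge2\gamma$.

Using the extended lists, define the ideal candidate sets
\[
S_\ell^*=\{k:\hat\mu_{k,\ell}\ge\textstyle\max_{k'}\hat\mu_{k',\ell}-\epsilon_\ell\}.
\]
At an accurate node, every level satisfies
\begin{equation}\label{eq:nest}
\cK_\ell\subseteq S_\ell^*\subseteq\cK_{\ell-1}.
\end{equation}

\subsection*{Availability of samples:}

A small node is \emph{misled} if some arm of $\cK_{b-1}$ is both flagged and certified. Its pilot is then not accurate. A node is \emph{ready} if every arm of $\cK_{b-1}$ is available at level $b+1$.

\begin{lemma}\label{le:ready}
The following hold in perturbed and unperturbed executions.

(a) A small node is misled with probability at most $\tau^{-1}e^{-c\sqrt j}$.

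(b) Outside an event of probability $e^{-cj^2}$, the node $(i,j)$ is accurate, and it is ready unless $j>j_0$, $\bar n<j^3$, and $(i,j-1)$ is misled.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:ready}:}
(a) Let $k\in\cK_{b-1}$. At an accurate node, $y\le\mu_1+\gamma/64-\gamma/4\le\mu_k$. The mean $\bar x_s$ of the first $s$ clean entries is at most $x_s$. Hence \eqref{eq:cert} implies $\bar x_s<\mu_k$ and $s\,d(\bar x_s;\mu_k)\ge j\log4+\sqrt j$. A union bound over $k$ and $s$ bounds the probability by $e^{-cj^2}+Mj^24^{-j}e^{-\sqrt j}$, which suffices.

(b) Note that $s_{b+1}=O(j^{11/5})$. If $\bar n\ge j^3$, the time-$0$ bits of the other agents make the node ready. Otherwise, either $j=j_0$ or $(i,j-1)$ is small. If $j=j_0$ or that node is not misled, agent $i$ pulls each arm of $\cK_{b-1}$ with probability at least $(j-1)^3/(3\tau_{j-1})$ at each time in $[\tau_{j-1},2\tau_{j-1})$. By Lemma~\ref{le:conc}(b), the probability that this holds and some such arm gets fewer than $2s_{b+1}+s_*$ pulls is at most $e^{-cj^3}$. \done

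\begin{lemma}\label{le:sets}
In perturbed and unperturbed executions, the node is accurate and $S_\ell=S_\ell^*$ at all levels, except with probability at most $\tau^{-1}e^{-c\sqrt j}$ if it is small and $e^{-cj^2}$ if it is large.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:sets}:}
We find enough agents who explore properly, count their samples, and then identify the sets.

\textbf{Part I:} Let $\lambda$ attain the maximum defining $W$. Since
\[
4^{\lambda-1}\tau_\lambda\ge\tau_\lambda^2\ge W\ge\tau_{j-1}=4^{j-1-\lambda}\tau_\lambda ,
\]
we have $\lambda\ge j/2$. Call $h\in\cP_\lambda$ \emph{good} if $\lambda=j_0-1$, or if the candidate sets of $(h,\lambda)$ contain $\cK_\ell$ at each of its levels $\ell$. By \eqref{eq:nest}, $h$ is good whenever $(h,\lambda)$ is accurate and ready. We claim that at least $\nu_\lambda$ agents are good, except with the stated probability. This is immediate for $\lambda=j_0-1$. Otherwise let $a=\min\{|\cP_\lambda|,\tau_\lambda\}$.

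Suppose $a\ge\lambda^3$, and fix $a$ agents of $\cP_\lambda$. Apply Lemma~\ref{le:ready}(b) to them, at a total cost of $\tau_\lambda e^{-c\lambda^2}\le e^{-cj^2}$ in probability. If $\lambda=j_0$, all are then good. If $\lambda>j_0$, each one whose pilot in epoch $\lambda-1$ is accurate is good. These pilot events are independent and have probability at least $3/4$. So at least $a/2\ge\nu_\lambda$ of them occur, except with probability $e^{-cj^3}$.

Suppose $a<\lambda^3$. Then $\nu_\lambda=1$, which forces $\lambda=j-1$ and $n<j^3$. If $(i,j)$ is small, Lemma~\ref{le:ready} shows that $i$ itself is good, except with probability $\tau^{-1}e^{-c\sqrt j}$. If $(i,j)$ is large, its history has at least $j^6$ agents, each of whom occurs in the history of one of the $n$ nodes $(h,j-1)$. One of these histories therefore has at least $j^3$ agents. By Lemma~\ref{le:ready}(b), the corresponding $h$ is good, except with probability $e^{-cj^2}$.

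\textbf{Part II:} Let $b+2\le\ell\le m$ and $k\in\cK_{\ell-2}$, and let $h$ be good. If $\lambda\ge j_0$, the history of $(h,\lambda)$ is contained in that of $(i,j)$, so its value of $W$ is no larger. As $\lambda\ge j/2$, its top level is at most $m+1$. Its bottom level is at most $b$. Its levels up to $\ell-2$ thus have total weight at least $16^{\ell-3-m}$, and their candidate sets contain $k$. By \eqref{eq:plower}, it pulls $k$ with probability at least $16^{\ell-3-m}/(2M)$ throughout epoch $\lambda$. The same bound holds for the uniform play of epoch $j_0-1$.

Goodness is determined before time $\tau_\lambda$. Given at least $\nu_\lambda$ good agents, the conditional expectation of their number of pulls of $k$ in $[\tau_\lambda,2\tau_\lambda)$ is at least
\[
\frac{W\,16^{\ell-3-m}}{2M}\ge\frac{j^3\,16^{\ell-3}}2\ge2(2s_\ell+s_*).
\]
All these pulls are in the record of $(i,j)$. By Lemma~\ref{le:conc}(b), arm $k$ is available at level $\ell$, except with probability $e^{-cj^3}$. Take a union bound over $k$ and $\ell$, and apply Lemma~\ref{le:ready} to $(i,j)$ itself. Except with the stated probability, the node is accurate and
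\begin{equation}\label{eq:supply}
\text{every arm of $\cK_{\ell-2}$ is available at level $\ell$, for $b+1\le\ell\le m$.}
\end{equation}

\textbf{Part III:} Assume accuracy and \eqref{eq:supply}. By \eqref{eq:nest}, the sets $S_\ell^*$ decrease with $\ell$. An arm of $S_\ell^*$ is therefore not beaten at any level up to $\ell$. It lies in $\cK_{b-1}$, so it is available at level $b$. Hence $S_\ell^*\subseteq S_\ell$.

Conversely, let $k\notin S_\ell^*$ be available at level $b$, and let $\ell'\le\ell$ be the first level with $k\notin S_{\ell'}^*$. Then $k$ is available at level $\ell'$, because either $\ell'=b$ or $k\in S_{\ell'-1}^*\subseteq\cK_{\ell'-2}$. An arm with the largest estimate at level $\ell'$ lies in $\cK_{\ell'-1}$ and is also available there. It beats $k$, so $k\notin S_\ell$. \done

We next define ideal rates $\phi_k^*$. At a large node, let $\phi_k^*=\gamma$. At a small node, first project each $\tilde\mu_k$ onto $[\mu_k-\gamma/2,\mu_k+\gamma/2]$. Then apply \eqref{eq:phi} to the projected values, treating all pilot lists as full and all arms as certified.

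\begin{lemma}\label{le:rates}
In the unperturbed execution, $\Pb(\phi\ne\phi^*)\le e^{-cj^{3/10}}$ at a small node.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:rates}:}
We have $\phi=\phi^*$ if the pilot lists are full, the pilot is accurate, and every arm with $\Delta_k\ge2\gamma$ is certified. The initial uniform play contributes at least $j_0^4$ expected own pulls of each arm to the record. Each epoch from $j_0$ to $j-2$ contributes at least $\gamma$, whatever happened earlier. The total is at least $\gamma j\ge2s_*$. By Lemma~\ref{le:conc}(b), the pilot lists are full except with probability $e^{-c\gamma j}$.

Fix $k$ with $\Delta_k\ge2\gamma$, and put
\[
d_k=d(\mu_k+\gamma/2;\mu_1-\gamma/2)\ge2\gamma^2,\qquad s=\Big\lceil\frac{j\log4}{d_k}+\frac{\gamma j}4\Big\rceil=O(j^{6/5}).
\]
If the node is accurate and ready, then $y\ge\mu_1-\gamma/2$. Also $x_s\le\mu_k+\gamma/2$ on the extended list, except with probability $e^{-c\gamma^3j}$. Together these give $x_s<y$ and
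\[
s\,d(x_s;y)\ge s\,d_k\ge j\log4+\gamma^3j/2\ge j\log4+\sqrt j .
\]
It remains to show that the main list really has $s$ entries. If $\bar n\ge j^3$, the time-$0$ bits suffice. If $j<j_0^2$, the initial uniform play suffices, except with probability $e^{-cj^2}$.

Assume therefore that $\bar n<j^3$ and $j\ge j_0^2$. All nodes $(h,\lambda)$ of the history with $\sqrt j\le\lambda\le j-2$ are then small. By \eqref{eq:acc}, all their pilots are accurate, except with probability $j^4e^{-cj^{3/10}}$. On this event, each has a rate for arm $k$ of at least
\[
\gamma+\frac{\log4}{|\cP_{\lambda-1}|\,d_k}.
\]
In the first case of \eqref{eq:phi}, this holds because the node's value of $n$ is at most $|\cP_{\lambda-1}|$ and both arguments of $d$ lie in $[\mu_k+\gamma/2,\mu_1-\gamma/2]$. In the second case, it holds because $\lambda^3\ge j^{3/2}$.

The record contains the whole of epoch $\lambda$ for every agent of $\cP_{\lambda+1}$. The inequality $x\ge1+\log x$ and telescoping give
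\[
\sum_{\sqrt j\le\lambda\le j-2}\frac{|\cP_{\lambda+1}|}{|\cP_{\lambda-1}|}\ge j-\sqrt j-2-2\log\bar n .
\]
The lower bounds on the pull probabilities thus sum to at least
\[
\frac{j\log4}{d_k}+\gamma j-O(j^{7/10})\ge s+s_*+\frac{\gamma j}2.
\]
Scale them so that their sum equals the right side, which is $O(j^{6/5})$. Lemma~\ref{le:conc}(b) with $z=\gamma j/2$ gives at least $s+s_*$ pulls, except with probability $e^{-cj^{3/5}}$. A union bound over these events and over $k$ finishes the proof. \done

\subsection*{A reference value for the regret:}

From now on, executions are unperturbed unless stated otherwise. Let $\beta_\ell$ be the projection of $\E\langle u(S_\ell^*),\gap\rangle$ onto $[A_\ell,A_{\ell-1}]$. Let $\pi_\ell$ be the projection of $\Pb(S_\ell^*=[M])$ onto the interval from $\one(\cK_\ell=[M])$ to $\one(\cK_{\ell-1}=[M])$. By Lemma~\ref{le:iid}, these numbers depend only on $j$, $\ell$ and $\mu$. By construction, both are nonincreasing in $\ell$.

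\begin{lemma}\label{le:sandwich}
The two projections move their arguments by at most $\Delta e^{-cj^2}$ and $e^{-cj^2}$, respectively.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:sandwich}:}
The claim for $\pi_\ell$ follows from \eqref{eq:acc} and \eqref{eq:nest}. So does the lower bound needed for $\beta_\ell$, since every superset of $\cK_\ell$ has mean gap at least $A_\ell$.

For the upper bound, put $P_k=\E\,u_k(S_\ell^*)$. We claim that $\mu_k\ge\mu_{k'}$ implies $P_k\ge P_{k'}$. Pair each outcome in which arm $k$ has more successes at level $\ell$ than arm $k'$ with the outcome in which the two counts are exchanged. The difference $u_k(S_\ell^*)-u_{k'}(S_\ell^*)$ is nonnegative in the first outcome and has the opposite value in the second. The first is at least as likely, because $\mu_k(1-\mu_{k'})\ge\mu_{k'}(1-\mu_k)$. Equal counts contribute zero, so the claim follows.

Chebyshev's sum inequality now gives $\sum_{k\in\cK_{\ell-1}}P_k\Delta_k\le A_{\ell-1}$. By \eqref{eq:nest}, the remaining arms have total probability at most $e^{-cj^2}$. \done

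With $\bar q_k=\E\phi_k^*/(3\tau)$ and $\bar\theta=1/\tau+\pi_{m-2}$, define
\begin{equation}\label{eq:rho}
\rho=\sum_{\ell=b}^mw_\ell\beta_\ell+\sum_k\bar q_k(\Delta_k-\beta_m)+\eta\bar\theta(\bar\Delta+v-\beta_m),
\qquad \sigma=\Delta\min\{\Delta,1/\tau\}.
\end{equation}

\begin{lemma}\label{le:gain}
Let $\G\subseteq\G'$, and mark with primes the quantities of $(i,j)$ in $\G'$. Then $\eta\ge\eta'$ and
\[
\rho-\rho'\ge(\eta-\eta')\frac\sigma{2M}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{le:gain}:}
The history in $\G'$ contains the history in $\G$. So none of $n,\bar n,W,L,m,I$ decreases. We change the ingredients of \eqref{eq:rho} one at a time.

First replace $m$ by $m'$, keeping $\bar q$ and $\eta\bar\theta$ fixed. The part of $\rho$ that changes is
\[
\Big(\frac{15}{16}-\sum_k\bar q_k-\eta\bar\theta\Big)\beta_m+\sum_{z\ge1}\Pb(Z=z)\,\beta_{\max\{b,m-z\}}.
\]
All its coefficients are nonnegative, so it does not increase.

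Second, replace $\bar q$ by $\bar q'$. The differences $\bar q_k-\bar q_k'$ are nonnegative, whether the two nodes are small or large. They are equal for all $k\in\cK_b$, since the projected pilot never flags these arms. The mean gap over $\cK_b$ is $A_b\ge\beta_{m'}$, and every other arm has $\Delta_k>A_b$. Hence $\sum_k(\bar q_k-\bar q_k')(\Delta_k-\beta_{m'})\ge0$.

Third, replace $\bar\theta$ by $\bar\theta'\le\bar\theta$. This does not increase the value, because $\beta_{m'}\le\bar\Delta$.

Finally, replacing $\eta$ by $\eta'$ lowers the value by $(\eta-\eta')\bar\theta'(\bar\Delta+v-\beta_{m'})$. If $\Delta\le8\epsilon_{m'}$, then $\cK_{m'-2}=[M]$ and $\bar\theta'\ge1$, so \eqref{eq:v} gives the claim. Otherwise, arm $M$ lies outside $\cK_{m'-1}$ and $\beta_{m'}\le A_{m'-1}\le2\epsilon_{m'}<\Delta/4$. Therefore
\[
\bar\Delta-\beta_{m'}\ge\frac1M\sum_{k\notin\cK_{m'-1}}(\Delta_k-A_{m'-1})\ge\frac{3\Delta}{4M},
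\]
and $\bar\theta'\ge1/\tau$ gives the claim. \done

\begin{lemma}\label{le:error}
For every time $t$ in epoch $j$, $|r_i(t)-\rho|$ is at most $e^{-j^{1/5}}\sigma$ if $(i,j)$ is small, and at most $e^{-j^{3/2}}\sigma$ if it is large.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:error}:}
We have $r_i(t)=\E\langle p,\gap\rangle$. There are two cases.

\textbf{Part A:} Suppose $\Delta\ge1/\tau$, so that $\sigma=\Delta/\tau$. Let $p^*$ be the vector \eqref{eq:p} formed from $S_\ell^*$ and $\phi^*$, with $S_{m-2}^*$ used in $\theta$. Then
\[
\E\|p-p^*\|_1\le2\,\Pb(S_\ell\ne S_\ell^*\text{ for some }\ell)+\frac{Mj^3}\tau\,\Pb(\phi\ne\phi^*).
\]
By Lemmas~\ref{le:sets} and \ref{le:rates}, this is at most $\tau^{-1}e^{-cj^{3/10}}$ at a small node. At a large node, $\phi=\phi^*$ and it is at most $e^{-cj^2}$.

The variables $\phi^*$, $S_{m-2}^*$, $S_m^*$ and $u^\dagger$ use disjoint bits, so they are independent by Lemma~\ref{le:iid}. Hence $\E\langle p^*,\gap\rangle$ equals \eqref{eq:rho} with the unprojected values in place of $\beta_\ell$ and $\pi_{m-2}$. By Lemma~\ref{le:sandwich}, it is within $\Delta e^{-cj^2}$ of $\rho$. Since $|\langle p-p^*,\gap\rangle|\le\Delta\|p-p^*\|_1$ and $\tau\le4^j$, the claim follows.

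\textbf{Part B:} Suppose $\Delta<1/\tau$, so that $\sigma=\Delta^2$. An error proportional to $\Delta$ is now too large, and we use symmetry to gain a second factor of $\Delta$. By \eqref{eq:levels}, $\cK_m=[M]$. Thus $\beta_\ell=\bar\Delta$ at every level, $\pi_{m-2}=1$, and $\bar q_k$ does not depend on $k$. Consequently,
\[
\rho=\E\langle p^\circ,\gap\rangle,\qquad\text{where}\quad p^\circ=u+\eta(1+1/\tau)(u^\dagger-u).
\]
Let $g=p-p^\circ$. If every $S_\ell$ equals $[M]$, then $g=\sum_kq_k(u(\{k\})-u)$. This vector has $1$-norm at most $Mj^3/\tau$, and it vanishes if the node is large or its pilot is accurate. Lemma~\ref{le:sets}, \eqref{eq:acc} and \eqref{eq:nest} give
\begin{equation}\label{eq:g}
\E\|g\|_1\le\delta:=\begin{cases}\tau^{-1}e^{-c\sqrt j}&\text{at a small node},\\ e^{-cj^2}&\text{at a large node}.\end{cases}
\end{equation}
This holds for every mean vector whose largest gap is below $1/\tau$, and also in perturbed executions.

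We next bound the number $D$ of table entries on which $g$ depends. Only the entries of the $\bar n$ agents in the history before time $\tau$ matter, so $D\le M\bar n\tau$. If $\bar n>\tau^2$, the node is large, and by \eqref{eq:levels} the first $2s_m$ entries of each main list are time-$0$ bits of agents determined by the labels. In that case $D\le M(\tau^2+1)$. Hence $D\le Mj^6\tau$ at a small node, and $D\le M\tau^3$ at a large one.

Let $\bar\mu$ be the average of the means. For $\alpha\in[0,1]$, let $f(\alpha)$ be the expectation of $\langle g,\gap\rangle$ when arm $k$ has mean $\bar\mu+\alpha(\mu_k-\bar\mu)$, with $\gap$ held fixed. The algorithm treats the arms symmetrically. So at $\alpha=0$, the coordinates of $\E g$ are equal. They sum to zero, and therefore $f(0)=0$.

The expectation is affine in the success probability of each table entry. As in Russo's formula \cite{russo}, its derivative in that probability is the difference between the expectations with the entry overwritten by $1$ and by $0$. By \eqref{eq:g}, this difference is at most $2\delta\Delta$ in absolute value. Each success probability moves at speed at most $\Delta$ as $\alpha$ varies. Thus
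\[
|r_i(t)-\rho|=|f(1)|\le2D\delta\Delta^2 .
\]
The factor $2D\delta$ is at most $e^{-j^{1/5}}$ at a small node and at most $e^{-j^{3/2}}$ at a large one. \done

The theorems now follow.

\textbf{Proof of Theorem~\ref{thm:mono}:}
Before time $\tau_{j_0}$, both regrets equal $\bar\Delta$. Let $t$ lie in epoch $j\ge j_0$, and use the notation of Lemma~\ref{le:gain}. We know that $I\le I'$.

Suppose $I=I'$. Then $m=m'$, and either $L=L'$ or both are at least $\tau^5$. If $L=L'$, the two histories coincide. By induction over the epochs, the law of the record is determined by the history and by $\mu$, so the regrets are equal. If $L\ge\tau^5$, then $\bar n'\ge\bar n>\tau^2$. In both networks, $p$ is then the same function of the agent's own time-$0$ bits and of $2s_m$ other time-$0$ bits per arm. Again the regrets are equal.

Suppose $I<I'$, so that $\eta-\eta'\ge1/(jI(I+1))$. If the node is small in $\G$, then $I\le j+j^{13}$ and $\eta-\eta'\ge j^{-28}$. Lemmas~\ref{le:gain} and \ref{le:error} and \eqref{eq:sizes} give
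\[
r_i^{\G}(t)-r_i^{\G'}(t)\ge\Big(\frac{j^{-28}}{2M}-2e^{-j^{1/5}}\Big)\sigma\ge0 .
\]
If the node is large in $\G$, it is large in $\G'$ too. Since $I+1\le2\tau^5$, we have $\eta-\eta'\ge e^{-15j}$, and
\[
r_i^{\G}(t)-r_i^{\G'}(t)\ge\Big(\frac{e^{-15j}}{2M}-2e^{-j^{3/2}}\Big)\sigma\ge0 .
\]
This covers all cases. \done

\textbf{Proof of Theorem~\ref{thm:regret}:}
For $t$ in epoch $j\ge j_0$, we have $\tau/2\in(t/8,t/2]$, so $n\ge N_i(t)$.

Fix the network and the means, with $\Delta>0$, and let $j\to\infty$. Eventually the node is small and $\cK_{b-1}$ contains only optimal arms. Then all $\beta_\ell$ and $\pi_{m-2}$ vanish, and the last term of $\rho$ is $O(1/(j\tau))$. For $\Delta_k>0$, the definition of $\phi^*$ and $\gamma\to0$ give
\[
3\tau\bar q_k=\frac{\log4}{n\,d(\mu_k;\mu_1)}+o(1).
\]
This includes the case $\mu_1=1$, in which the divergence is infinite. By Lemma~\ref{le:error},
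\begin{equation}\label{eq:epoch}
\sum_{t\in\text{epoch }j}r_i(t)=\frac{C(\mu)\log4}n+o(1).
\end{equation}
There are $\log_4T+O(1)$ epochs up to time $T$, which proves the first claim.

For the second, $\beta_\ell\le2\epsilon_\ell$ gives $\sum_\ell w_\ell\beta_\ell\le2\epsilon_m\E4^Z\le3\epsilon_m$. The second term of $\rho$ is at most $Mj^3/\tau$. The third is at most $\epsilon_m+1/\tau$, because $\eta\le1/j$ and $\pi_{m-2}=0$ unless $\Delta\le32\epsilon_m$. Lemma~\ref{le:error} then gives
\[
r_i(t)\le4\epsilon_m+\frac{2Mj^3}\tau,\qquad\text{where}\quad
\epsilon_m^2\le\frac{16Mj^3}W\le\frac{16Mj^6}{\tau_{j-1}\min\{n,\tau_{j-1}\}} .
\]
Now use $\tau_{j-1}\ge t/16$ and $j\le j_0+\log t$. For $t<\tau_{j_0}$, use $r_i(t)\le1\le4Mj_0^4/t$. \done

\textbf{Proof of Corollary~\ref{cor}:}
In both settings, $n=N_i$ for all large $j$, and in the second setting $N_i=N$. So \eqref{eq:epoch} gives the limits. Now extend an interval backward in time. Until it is complete, the set of agents that reach $i$ gains a member at every step on a fixed graph, and at least every $B$ steps in the second setting. Thus $N_i(t)\ge\min\{N_i,t/(8B)\}$, with $B=1$ for a fixed graph. Summing the bound of Theorem~\ref{thm:regret} over $t$ gives the rest. \done

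\textbf{Proof of Theorem~\ref{thm:lower}:}
We use the Lai--Robbins theorem \cite{LR} in the following form. If a randomized single-agent policy has regret $o(T^\alpha)$ for every $\alpha>0$ on all Bernoulli arms with means in $(0,1)$, then its regret on each such instance is at least $(C(\mu)-o(1))\log T$.

Deleting the agents that never reach $i$ does not change the law of the actions of $i$. The remaining network is contained in the fixed complete graph $\mathbb K$ on $N_i$ agents. Monotonicity gives $R_i^{\G}(T)\ge R_i^{\mathbb K}(T)$. On $\mathbb K$, all agents have the same regret by symmetry, and by monotonicity it is at most that of an isolated agent. A single agent that simulates this team, making $N_i$ pulls per simulated time step, therefore meets the hypothesis above. Hence $N_iR_i^{\mathbb K}(T)\ge(C(\mu)-o(1))\log T$. \done

\section{An Example}\label{sec:example}

This section shows that a failure of monotonicity can affect the leading term of the regret. In the decentralized KL-UCB algorithm of \cite{zhu}, agent $i$ keeps pull counts $n_{i,k}(t)$, consensus estimates $z_{i,k}(t)$ of the means, and running maxima
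\[
m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\max_{h\in\mathcal N_i}m_{h,k}(t)\Big\},
\]
where $\mathcal N_i$ includes $i$. Say that the agent is \emph{behind} on arm $k$ if $n_{i,k}(t)\le m_{i,k}(t)-M$. If it is behind on some arm, it pulls such an arm. Otherwise, it pulls an arm with the largest index
\[
\max\{x:n_{i,k}(t)\,d(z_{i,k}(t);x)\le Q_i(t)\},\qquad Q_i(t)=\frac{3(1+\varsigma)(\log t+3\log\log t)}{2|\mathcal N_i|}.
\]
We give all agents the same parameter $\varsigma>0$.

\begin{proposition}\label{prop}
Let two arms pay constant rewards $1>\mu_1>\mu_2>0$, and put $\kappa=3(1+\varsigma)C(\mu)/2$. On the complete graph with $N\ge3$ agents, every agent has $\limsup_T R_i(T)/\log T\le\kappa/N$. After one more agent is attached by a single undirected edge, every agent has $\liminf_T R_i(T)/\log T\ge\kappa/2$.
\end{proposition}

\textbf{Proof of Proposition~\ref{prop}:}
With constant rewards, $z_{i,k}(t)=\mu_k$ at all times. An agent chooses arm $2$ by its index only if $n_{i,2}(t)\le Q_i(t)/d(\mu_2;\mu_1)$. A pull by an agent that is behind does not raise the largest count in the network. This proves the first claim. It also shows that arm $2$ is pulled $O(\log T)$ times in total on the second graph.

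On that graph, for large $T$, there is thus a time $t\in[T/2,T)$ such that nobody pulls arm $2$ at times $t-1$, $t$ and $t+1$. The diameter is $2$, so every $m_{h,2}(t)$ equals the largest count of arm $2$. An agent with the fewest pulls of arm $2$ has the most pulls of arm $1$, so it is not behind on arm $1$. It pulls arm $1$ next, so it is not behind on arm $2$ either. The counts of each arm therefore differ by at most one across agents, and nobody is behind.

The new agent, whose neighbor set has size $2$, thus chooses arm $1$ by its index, which is $\mu_1+o(1)$. Its index of arm $2$ is no larger. So its count of arm $2$ is at least
\[
(1-o(1))\,\frac{3(1+\varsigma)\log T}{4\,d(\mu_2;\mu_1)},
\]
and every other agent's count is within one of this count. \done

Theorem~1 of \cite{zhu} would give the incumbents a constant of at most $\kappa/N$ on the second graph as well. The discrepancy arises in Part~III of its proof. There, the further exploration of the other agents is bounded from the time at which agent $i$ reaches its own sampling threshold, although agents with fewer neighbors have higher thresholds. Under the algorithm of Section~\ref{sec:alg}, the same newcomer lowers every incumbent's constant from $C(\mu)/N$ to $C(\mu)/(N+1)$ and harms no one at any time.

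\section{Conclusion}

Anonymous agents who know nothing about their network can cooperate so that no additional link or agent ever increases anyone's expected regret. For Bernoulli arms on fixed directed graphs, the best asymptotic regret compatible with this guarantee is $C(\mu)\log T/N_i$. One algorithm attains it for all agents while keeping a diameter-free finite-time bound. The construction establishes what is possible and is not tuned for practice: it uses a common clock, long messages, and a very large constant $c_0$. It remains open whether messages of bounded size suffice, and whether the logarithmic factors in the finite-time bound can be removed.

\end{document}
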